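\documentclass[10pt,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\dd}{\mathbf{d}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{Distributed Gradient Descent without Bounded Heterogeneity:\\ Tight Complexity and Exact Step-Size Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
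Non-convex analyses of distributed gradient descent (DGD), and of its stochastic and compressed variants, use conditions that keep the local gradients from drifting apart. We determine what happens without such conditions. The $N$ local objectives are $L$-smooth, their average starts within $\Delta$ of its infimum, the gradient noise has variance at most $\sigma^2$, and the network is connected with a symmetric positive semidefinite consensus matrix. Messages may pass through any unbiased compressor of bounded variance, using amplified differentials.
i) For small $\varepsilon$, the worst-case number of iterations needed to reach gradient norm $\varepsilon$, under the best nonincreasing step-sizes not exceeding $2/L$, is of order $\sigma^2L\Delta/(N\varepsilon^4)+gL\Delta\,\omega(\Delta/\varepsilon)/\varepsilon^3$. Here $\omega(r)$ is a concave bound, of slope at most $2L$, on the gradient heterogeneity at distance $r$ from the start, and $g$ is the value of a semidefinite program defined by the network.
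ii) If heterogeneity is bounded only at the start, this becomes $(\sigma^2L\Delta/N+gL^2\Delta^2)/\varepsilon^4$. The network then enters the leading term, and linear speedup fails in the worst case.
iii) Step-sizes $ak^{-\eta}$ give almost sure stationarity and consensus when $\frac12<\eta<1$, and can diverge when $\eta<\frac12$. At $\eta=\frac12$ there are two exact transitions. The worst-case rate exponent starts to deteriorate at $a^2L^2g=\frac14$, and divergence becomes possible beyond $a^2L^2g=\frac12$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In network consensus optimization, $N$ nodes minimize the average $f$ of their private objectives $f_1,\dots,f_N$ by exchanging messages with their neighbors. The basic method is distributed gradient descent (DGD) \cite{nedic}, in which each node averages its neighbors' variables and takes a local gradient step. Its stochastic version is widely used in machine learning. A main justification is that the network affects only lower-order terms of its convergence rate, so that $N$ nodes are eventually $N$ times faster than one \cite{lian,koloskova}.

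These guarantees assume that the local gradients differ by a bounded amount over the whole space, up to a multiple of $|\nabla f|$. Other analyses use bounded gradients or growth conditions on the local objectives. Centralized gradient descent needs none of this. It only needs $f$ to be smooth and bounded below.

The gap is visible in the work of Zhang, Liu, Zhu and Bentley \cite{zhang}, who introduced amplified-differential compression DGD (ADC-DGD). They assume that $\sum_if_i(x_i)$ grows at least linearly in $(x_1,\dots,x_N)$, and they regard this condition as a product of their proofs. Adding bounded gradients, they state a rate of $o(1/\sqrt k)$ within the range of step-sizes $k^{-\eta}$, $\eta\ge\frac12$. Yet their main experiment contains the local objective $-4x^2$, which violates both conditions, and the method works. This raises three questions:
{\em i) Do DGD and ADC-DGD converge under the assumptions of centralized gradient descent alone? ii) If so, what is their complexity, and does the effect of the network still fade? iii) Which step-sizes are safe?}

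We answer these questions for every connected network with a symmetric positive semidefinite consensus matrix. The positive results allow any unbiased compressor of bounded variance. They also allow stochastic gradients, which \cite{zhang} left as future work. The negative results already hold with exact messages.

\begin{itemize}
\item We find the worst-case complexity up to absolute constants, for small $\varepsilon$ and nonincreasing step-sizes at most $2/L$. Heterogeneity matters only through its size $\omega(\Delta/\varepsilon)$ at distance $\Delta/\varepsilon$ from the start, and it costs $gL\Delta\,\omega(\Delta/\varepsilon)/\varepsilon^3$ iterations. The bounds match on each individual network. The constant $g$ is at most the inverse spectral gap and can be smaller by a factor of order $N$.

\item Without a global bound on heterogeneity, the resulting worst-case squared gradient norm after a large number $K$ of iterations is of order
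\[
\sigma\sqrt{\frac{L\Delta}{NK}}+L\Delta\sqrt{\frac gK}.
\]
Thus DGD still works, but its network term decays no faster than its noise term. Network independence, as a worst-case guarantee, depends on the heterogeneity assumption.

\item For step-sizes $ak^{-\eta}$ with $\frac12<\eta<1$, neither the growth condition nor bounded gradients is needed. For $\eta<\frac12$, including every constant step-size, DGD can diverge on a coercive $f$. At $\eta=\frac12$ the worst-case behavior depends on $s=a^2L^2g$, with transitions exactly at $s=\frac14$ and $s=\frac12$.
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} gives the model and a two-node example. Section~\ref{sec:main} states the results and proves the upper bounds. Section~\ref{sec:examples} evaluates them on three networks, and Section~\ref{sec:conclusion} concludes. The lower bounds are proved in the appendices.

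\section{Related Work}\label{sec:related}

{\em 1) DGD on Non-Convex Problems:}
Yuan, Ling and Yin \cite{yuan} viewed DGD as gradient descent on a penalized objective. We use this Lyapunov function, as do \cite{zeng,zhang}. In those works it is bounded below by assumption, whereas here it may be unbounded below.

Lian {\em et al.} \cite{lian} proved linear speedup under a global heterogeneity bound $\zeta$. The closest upper bound to ours is that of Koloskova {\em et al.} \cite{koloskova}, for the variant that averages after the gradient step. With spectral gap $\rho$, it is of order
\begin{equation}\label{eq:known}
L\Delta\Big(\frac{\sigma^2}{N\varepsilon^4}+\frac{\zeta}{\rho\varepsilon^3}+\frac{\sigma}{\sqrt\rho\,\varepsilon^3}+\frac1{\rho\varepsilon^2}\Big).
\end{equation}
They measure heterogeneity in mean square over the nodes, where we use the maximum, and they also allow a term proportional to $|\nabla f|^2$. Conditions of this type remain in use \cite{armacki}. An alternative is to bound each $f_i$ below, which controls $|\nabla f_i|^2$ by function values \cite{mishchenko}. We know of no earlier rate for DGD that assumes only smoothness and a lower bound on the average.

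{\em 2) Corrected and Compressed Methods:}
Gradient tracking removes the need for bounded heterogeneity by maintaining an additional variable, and it retains linear speedup \cite{next,xin}. Our lower bound separates DGD from such methods in the leading term. Compressed versions of DGD include \cite{tang,reisizadeh,choco,zhang}. We take the compression scheme of \cite{zhang} and add only a constant gain.

{\em 3) The Role of the Topology:}
The spectral gap is known to be a pessimistic description of a network \cite{vogels,lebars}. The first-order bias of DGD, which involves the pseudo-inverse of $\I-\W$, is also well studied; see \cite{versini} for a recent analysis. Our constant $g$ is a Grothendieck-type quantity of that pseudo-inverse. The lower bounds use Nesterov's $\pi/2$ theorem \cite{nesterov} and Tsirelson's representation of vectors by anticommuting matrices \cite{tsirelson}.

\section{Network Consensus Optimization with Unbounded Heterogeneity}\label{sec:model}

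\subsection{The Problem and the Network}

We minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\R^P$, where $N\ge2$. The Euclidean norm is $|\cdot|$.

\begin{assum}\label{as:obj}
Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-f^*\le\Delta<\infty$, where $f^*=\inf f$.
\end{assum}

\begin{assum}\label{as:net}
The consensus matrix $\W$ is symmetric, doubly stochastic and positive semidefinite, and $\rho=1-\lambda_2(\W)>0$.
\end{assum}

Both assumptions are in force throughout. Replacing $\W$ by $(\I+\W)/2$ makes any symmetric consensus matrix positive semidefinite.

\begin{defn}[Heterogeneity Profile]
Let $\omega:[0,\infty)\to[0,\infty)$ be concave, nondecreasing and not identically zero. A problem has profile $\omega$ if $|\nabla f_i(x)-\nabla f(x)|\le\omega(|x|)$ for all $i$ and $x$.
\end{defn}

A constant profile expresses bounded heterogeneity. {\em Every} problem has the profile $\omega(r)=\zeta_0+2Lr$, where $\zeta_0$ is its heterogeneity at the origin.

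\begin{defn}[Network Constant]\label{def:g}
Let $\G$ be the pseudo-inverse of $\I-\W$. Define
\[
g=\max\Big\{\frac1N\sum_{i,j}G_{ij}\,u_i^\top u_j\ :\ |u_i|\le1,\ \sum_iu_i=0\Big\},
\]
where the vectors $u_i$ may have any common dimension.
\end{defn}

This is a semidefinite program in the Gram matrix of the $u_i$. The nonzero eigenvalues of $\G$ lie in $[1,1/\rho]$, so $1\le g\le1/\rho$.

For stacked vectors $\x=(x_1,\dots,x_N)$ we use the inner product $\langle\x,\y\rangle=\frac1N\sum_ix_i^\top y_i$ and its norm $\|\cdot\|$. Matrices of size $N\times N$ act blockwise, and we identify $z\in\R^P$ with $(z,\dots,z)$. Let $\J$ be the averaging operator, $\Pi=\I-\J$, and $\|\x\|_E^2=\langle\x,(\I-\W)\x\rangle$. For all $\x$,
\begin{equation}\label{eq:norms}
\sqrt\rho\,\|\Pi\x\|\le\|\x\|_E\le\|\Pi\x\|,\qquad
\|\G\x\|_E\le\frac{\|\x\|}{\sqrt\rho},\qquad
\frac1N\sum_i|(\Pi\x)_i|\le2\sqrt g\,\|\x\|_E.
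\end{equation}
The first two statements follow by diagonalizing $\W$. For the last, let $u_i$ be a unit vector along $(\Pi\x)_i$. Then $\Pi\mathbf u/2$ is feasible in Definition~\ref{def:g}, and $\langle\Pi\mathbf u,\x\rangle\le\langle\Pi\mathbf u,\G\Pi\mathbf u\rangle^{1/2}\|\x\|_E$.

\subsection{DGD Can Amplify Heterogeneity: A Motivating Example}\label{sec:motiv}

Take two nodes with all weights $\frac12$, and let $f_1(x)=-f_2(x)=\frac L2x^2$. Since $f\equiv0$, the nodes only have to agree. Start both at $1$. Under DGD with step-sizes $\alpha_k$, their average $z_k$ and half-difference $e_k$ satisfy
\[
e_{k+1}=-\alpha_kLz_k,\qquad z_{k+1}=z_k-\alpha_kLe_k=z_k+\alpha_k\alpha_{k-1}L^2z_{k-1}.
\]
Disagreement pushes the average toward greater heterogeneity, which creates more disagreement. For $\alpha_k=a/\sqrt k$ we get $z_k\asymp k^{a^2L^2}$ and $|e_k|\asymp k^{a^2L^2-1/2}$. Consensus therefore fails when $a^2L^2\ge\frac12$. The results below show that, on a general network, the threshold of this mechanism is also the threshold for arbitrary non-convex objectives.

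\section{Complexity and Step-Size Thresholds of ADC-DGD}\label{sec:main}

\subsection{The Algorithm}

Let $\mathcal C$ be a random compressor with $\E\,\mathcal C(u)=u$ and $\E|\mathcal C(u)-u|^2\le\sigma_c^2$ for all $u$. Fix an amplification exponent $\gamma>\frac12$ and a gain $A>0$.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 1:} ADC-DGD \cite{zhang} with stochastic gradients.
\smallskip\hrule\smallskip
\noindent{\bf Initialization:} Set $x_{i,1}=\tilde x_{i,0}=0$ for all $i$.

\noindent{\bf Main Loop:} For $k=1,2,\dots$:
\begin{enumerate}
\item Node $i$ broadcasts $m_{i,k}=\mathcal C\big(Ak^\gamma(x_{i,k}-\tilde x_{i,k-1})\big)$. The node and its neighbors set $\tilde x_{i,k}=\tilde x_{i,k-1}+m_{i,k}/(Ak^\gamma)$.
\item Node $i$ sets $x_{i,k+1}=\sum_jW_{ij}\tilde x_{j,k}-\alpha_k\big(\nabla f_i(x_{i,k})+\xi_{i,k}\big)$.
\end{enumerate}
\smallskip\hrule\medskip

Given the past, the gradient errors $\xi_{i,k}$ have mean zero and $\E|\xi_{i,k}|^2\le\sigma^2$, and all gradient and compression errors of iteration $k$ are independent. The case $\sigma_c=0$ is stochastic DGD. We call the case $\sigma=\sigma_c=0$ {\em exact DGD}. Progress is measured by
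\[
z_k=\frac1N\sum_ix_{i,k},\qquad c_k=\frac LN\sum_i|x_{i,k}-z_k|,\qquad S_k=|\nabla f(z_k)|^2+c_k^2 .
\]

\subsection{Main Results}

The first two theorems concern a given accuracy $\varepsilon$. We write $Z=\omega(\Delta/\varepsilon)$.

\begin{thm}[Upper Bound]\label{thm:upper}
There are absolute constants $C$ and $M$ with the following property. Let the problem have profile $\omega$, and suppose $\varepsilon^2\le L\Delta$ and $Z\le3L\Delta/\varepsilon$. Choose $A$ so that $\sigma_c^2A^{-2}\sum_kk^{-2\gamma}\le\Delta/L$. If
\begin{equation}\label{eq:K}
K\ge CL\Delta\Big(\frac{\sigma^2}{N\varepsilon^4}+\frac{gZ}{\varepsilon^3}+\frac{\sigma}{\sqrt\rho\,\varepsilon^3}+\frac1{\rho\varepsilon^2}\Big),
\end{equation}
then Algorithm~1 with the constant step-size $\alpha=M\Delta/(K\varepsilon^2)$ satisfies $\frac1K\sum_{k\le K}\E S_k\le\varepsilon^2$.
\end{thm}

Compared with (\ref{eq:known}), the product $\zeta/\rho$ has become $gZ$, which is finite for every problem. This term cannot be improved on any network.

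\begin{thm}[Lower Bound]\label{thm:lower}
There is an absolute constant $c>0$, and for each $\W$ a constant $c_\W>0$, with the following property. Suppose $\varepsilon\le c_\W Z$ and $Z\le3L\Delta/\varepsilon$. Then there is a one-dimensional problem with profile $\omega$ on which exact DGD, with any step-sizes $2/L\ge\alpha_1\ge\alpha_2\ge\dots\ge0$, satisfies
\[
|f'(z_k)|=|f'(x_{i,k})|=2\varepsilon\qquad\text{for all $i$ and all }k\le c\,gL\Delta Z/\varepsilon^3 .
\]
\end{thm}

Let $K^*(\varepsilon)$ be the least $K$ for which one can choose nonincreasing step-sizes at most $2/L$, a gain, and an independent random index $\hat k\le K$, so that $\E|\nabla f(z_{\hat k})|^2\le\varepsilon^2$. The guarantee must hold for all problems with profile $\omega$, in all dimensions, and for all admissible noises.

\begin{cor}[Tight Complexity]\label{cor:tight}
Suppose $\omega(r)\le\omega(0)+2Lr$. For all sufficiently small $\varepsilon$, up to absolute constant factors,
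\[
K^*(\varepsilon)\asymp\frac{\sigma^2L\Delta}{N\varepsilon^4}+\frac{gL\Delta\,\omega(\Delta/\varepsilon)}{\varepsilon^3}.
\]
In particular, if only the heterogeneity at the origin is bounded, then $K^*(\varepsilon)\asymp(\sigma^2L\Delta/N+gL^2\Delta^2)/\varepsilon^4$.
\end{cor}

\begin{rem}
Let $\sigma=0$. A profile growing like $r^\beta$, $0\le\beta\le1$, gives the rate $K^{-2/(3+\beta)}$ for the squared gradient norm. At $\beta=0$ this shows that the familiar $K^{-2/3}$ is tight. At $\beta=1$ it is $K^{-1/2}$, the order stated in \cite{zhang} under much stronger assumptions.
\end{rem}

The next two theorems concern an infinite run on a fixed problem, with
\[
\alpha_k=ak^{-\eta},\qquad s=a^2L^2g .
\]
No condition on heterogeneity is imposed.

\begin{thm}[Diminishing Step-Sizes]\label{thm:dim}
Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\frac12<\eta<1$ and $\mu=0$;
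\item[(b)] $\eta=\frac12$, $s<\frac14$, $\sigma=0$ and $\mu=0$;
\item[(c)] $\eta=\frac12$, $s<\frac12$ and $\max\{0,2s-\frac12\}<\mu<\frac12$.
\end{enumerate}
Then Algorithm~1 satisfies $\sum_kk^{-\mu}\alpha_k\E S_k<\infty$ and $\E c_k^2\to0$. Consequently $\min_{k\le K}S_k=o(K^{-(1-\eta-\mu)})$, almost surely and in expectation. In cases (a) and (b), $S_k\to0$ almost surely.
\end{thm}

\begin{thm}[Sharpness]\label{thm:sharp}
Fix $\W$, $L$, $a>0$ and $\eta$. In each of the following cases there is a problem satisfying Assumption~\ref{as:obj}, of dimension at most $2^N+1$, on which exact DGD behaves as stated.
\begin{enumerate}
\item[(i)] If $0\le\eta<\frac12$, or if $\eta=\frac12$ and $s>\frac12$, then $f(z_k)\to\infty$ and $c_k\to\infty$, although $f$ is coercive.
\item[(ii)] If $\eta=\frac12$ and $s>\frac14$, then $\limsup_k|\nabla f(z_k)|>0$.
\item[(iii)] If $\eta=\frac12$ and $s'\in(0,s)$ is given, then $c_k^2\ge k^{2s'-1}$ for all large $k$.
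\end{enumerate}
\end{thm}

\begin{rem}[The Three Phases]
The exponent $1-\eta$ cannot be improved even when all $f_i$ coincide. Indeed, if $f'(x)$ is a small negative multiple of $(1+x)^{-1-\theta}$ for $x\ge0$, then $|f'(z_k)|^2\asymp k^{-(1-\eta)(2+2\theta)/(2+\theta)}$, and $\theta>0$ is arbitrary. For exact gradients and $\alpha_k=a/\sqrt k$, the worst case is therefore as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
& $s<\frac14$ & $\frac14<s<\frac12$ & $s>\frac12$\\
\hline
consensus & always & always (in mean square) & can fail\\
$\nabla f(z_k)\to0$ & always & can fail & can fail\\
decay exponent of $\min_{k\le K}S_k$ & $1/2$ & $1-2s$ & no decay\\
\hline
\end{tabular}
\end{center}
We do not decide last-iterate convergence at $s=\frac14$, or consensus at $s=\frac12$ on a general network.
\end{rem}

\subsection{Proofs of the Main Theorems}

The Lyapunov function of \cite{yuan} may be unbounded below, but only at a rate $\alpha g\,\omega(|z|)^2/2$ in the average $z$. Moving the average far away in limited time requires a large decrease of the same function. The proofs compare these two quantities.

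\smallskip
{\em Step 1) Separating the Noise.}
Let $F(\x)=\frac1N\sum_if_i(x_i)$. In our inner product, $\nabla F(\x)=(\nabla f_i(x_i))_i$, and this map is $L$-Lipschitz. The difference $\tilde x_{i,k}-x_{i,k}$ is the compression error divided by $Ak^\gamma$. Hence
\begin{equation}\label{eq:rec}
\x^{k+1}=\W\x^k-\alpha_k\nabla F(\x^k)+\boldsymbol\nu^k .
\end{equation}
With $\E_k$ denoting expectation given the past, the noise satisfies
\[
\E_k\boldsymbol\nu^k=0,\qquad\E_k\|\boldsymbol\nu^k\|^2\le v_k,\qquad\E_k|\J\boldsymbol\nu^k|^2\le\frac{v_k}N,\qquad
v_k=\alpha_k^2\sigma^2+\frac{\sigma_c^2}{A^2k^{2\gamma}} .
\]
All iterates have finite second moments, because $\nabla F$ grows at most linearly.

Define $\n^1=0$ and $\n^{k+1}=\W\n^k+\Pi\boldsymbol\nu^k$. Then
\begin{equation}\label{eq:n}
\E\|\n^{k+1}\|^2\le(1-\rho)\E\|\n^k\|^2+v_k .
\end{equation}
The vector $\y^k=\x^k-\n^k$ has average $z_k$, and it receives noise only through that average:
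\begin{equation}\label{eq:y}
\y^{k+1}=\y^k-\alpha_k\p^k+\J\boldsymbol\nu^k,\qquad\p^k=\nabla F(\x^k)+\frac1{\alpha_k}(\I-\W)\y^k .
\end{equation}
Put $h_k=\J\p^k=\frac1N\sum_i\nabla f_i(x_{i,k})$. Then
\begin{equation}\label{eq:z}
z_{k+1}=z_k-\alpha_kh_k+\J\boldsymbol\nu^k,\qquad|\nabla f(z_k)-h_k|\le c_k .
\end{equation}

\smallskip
{\em Step 2) The Lyapunov Function.}
Let $\Phi_\alpha(\y)=F(\y)+\|\y\|_E^2/(2\alpha)$. In the next two lemmas, $0<\theta\le\frac14$ and $\alpha=\alpha_k\le\theta\rho/L$.

\begin{lem}\label{lem:descent}
We have
\[
\E_k\Phi_\alpha(\y^{k+1})\le\Phi_\alpha(\y^k)-\alpha\Big[(1-\theta)|h_k|^2+\big(\tfrac12-\theta\big)\|\Pi\p^k\|^2\Big]+\frac{\alpha L^2}{2\theta}\|\n^k\|^2+\frac{Lv_k}{2N}.
\]
\end{lem}

\begin{proof}
The noise in (\ref{eq:y}) does not change $\|\cdot\|_E$. Expanding this seminorm and using the smoothness of $F$ gives
\[
\E_k\Phi_\alpha(\y^{k+1})\le\Phi_\alpha(\y^k)-\alpha\langle\nabla\Phi_\alpha(\y^k),\p^k\rangle+\frac\alpha2\|\Pi\p^k\|^2+\frac L2\Big(\alpha^2\|\p^k\|^2+\frac{v_k}N\Big).
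\]
Since $\|\nabla\Phi_\alpha(\y^k)-\p^k\|\le L\|\n^k\|$, the inner product is at least $(1-\frac\theta2)\|\p^k\|^2-\frac{L^2}{2\theta}\|\n^k\|^2$. Now use $\alpha L\le\theta$ and $\|\p^k\|^2=|h_k|^2+\|\Pi\p^k\|^2$.
\end{proof}

Let $\dd(z)=(\nabla f_i(z)-\nabla f(z))_i$ and $D(z)=\|\G\dd(z)\|_E$. The blocks of $\dd(z)$ sum to zero, so Definition~\ref{def:g} gives
\begin{equation}\label{eq:D}
D(z)^2=\langle\dd(z),\G\dd(z)\rangle\le g\max_i|\nabla f_i(z)-\nabla f(z)|^2 .
\end{equation}
Part (a) of the next lemma takes the place of the growth condition of \cite{zhang}.

\begin{lem}\label{lem:static}
For an absolute constant $C_0\ge1$:
\begin{enumerate}
\item[(a)] $\Phi_\alpha(\y)\ge f(z)-\dfrac{\alpha D(z)^2}{2(1-\theta)}$ for every $\y$ with average $z$;
\item[(b)] $(1-\theta)\|\y^k\|_E\le\alpha D(z_k)+\alpha\rho^{-1/2}\big(\|\p^k\|+L\|\n^k\|\big)$;
\item[(c)] $S_k\le C_0\big(\|\p^k\|^2+\alpha^2L^2gD(z_k)^2+L^2\|\n^k\|^2\big)$.
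\end{enumerate}
\end{lem}

\begin{proof}
(a) By smoothness and (\ref{eq:norms}),
\[
F(\y)\ge f(z)+\langle\dd(z),\Pi\y\rangle-\frac L2\|\Pi\y\|^2\ge f(z)-D(z)\|\y\|_E-\frac\theta{2\alpha}\|\y\|_E^2 .
\]
Add $\|\y\|_E^2/(2\alpha)$ and minimize over the value of $\|\y\|_E$.

(b) By (\ref{eq:y}), $\Pi\y^k=\alpha\G(\p^k-\nabla F(\x^k))$. Moreover, $\G\nabla F(z_k)=\G\dd(z_k)$ and
\[
\|\nabla F(\x^k)-\nabla F(z_k)\|\le L\rho^{-1/2}\|\y^k\|_E+L\|\n^k\| .
\]
Take $\|\cdot\|_E$, and apply (\ref{eq:norms}) and $\alpha L\le\theta\rho$.

(c) By (\ref{eq:norms}), $c_k\le2L\sqrt g\,\|\y^k\|_E+L\|\n^k\|$. Insert (b) and use $\alpha L\sqrt{g/\rho}\le\alpha L/\rho\le\frac14$. Finally, $|\nabla f(z_k)|\le\|\p^k\|+c_k$ by (\ref{eq:z}).
\end{proof}

\smallskip
{\em Step 3) Proving Theorem~\ref{thm:upper}.}
Set $M=42C_0$, $c_1=1/(100M)$ and $C=M/c_1$. Then (\ref{eq:K}) implies
\[
\alpha\le c_1\min\Big\{\frac{N\varepsilon^2}{L\sigma^2},\ \frac{\varepsilon}{gLZ},\ \frac{\sqrt\rho\,\varepsilon}{L\sigma},\ \frac\rho L\Big\}.
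\]
Let $R=\Delta/\varepsilon$, $V=\sum_{k\le K}v_k$ and $Q=\alpha\sum_{k\le K}\E\|\p^k\|^2$. We have $V\le K\alpha^2\sigma^2+\Delta/L$ and $\alpha K=M\Delta/\varepsilon^2$. Together with $Z\le3LR$, these give
\begin{equation}\label{eq:small}
\frac{LV}N\le2\Delta,\qquad\frac{\alpha L^2V}\rho\le\Delta,\qquad\alpha gZ^2\le3c_1\Delta .
\end{equation}
By (\ref{eq:z}), the Cauchy--Schwarz inequality and $\varepsilon^2\le L\Delta$, for all $k\le K+1$,
\[
\E|z_k|^2\le2\alpha KQ+\frac{2V}N\le R^2\Big(\frac{2MQ}\Delta+4\Big).
\]
Concavity and monotonicity give $\omega(r)\le Z(1+r/R)$. Hence (\ref{eq:D}) yields
\begin{equation}\label{eq:ED}
\E D(z_k)^2\le gZ^2(10+4MQ/\Delta),\qquad k\le K+1 .
\end{equation}

Now sum Lemma~\ref{lem:descent} over $k\le K$ with $\theta=\frac14$. We have $\Phi_\alpha(\y^1)=f(0)$, and $\sum_{k\le K}\E\|\n^k\|^2\le V/\rho$ by (\ref{eq:n}). Bounding $\Phi_\alpha(\y^{K+1})$ by Lemma~\ref{lem:static}(a), and then using (\ref{eq:small}) and (\ref{eq:ED}), we get
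\[
\frac Q4\le\Delta+\frac23\alpha\,\E D(z_{K+1})^2+\frac{2\alpha L^2V}\rho+\frac{LV}{2N}
\le4\Delta+20c_1\Delta+8c_1MQ\le5\Delta+\frac Q8 .
\]
Thus $Q\le40\Delta$. Lemma~\ref{lem:static}(c) now gives
\[
\frac1K\sum_{k\le K}\E S_k\le C_0\varepsilon^2\Big(\frac{40}M+c_1^2(10+160M)+\frac1M\Big)\le\varepsilon^2 .
\]
This proves Theorem~\ref{thm:upper}. \hfill$\square$

\smallskip
{\em Step 4) Proving Theorem~\ref{thm:dim}.}
In this step the leading constants must be kept. Fix a small $\theta\le\frac18$ and then a large $n$, and consider $k\ge n$. Constants $C$ may depend on $\theta$, the problem and the algorithm, but not on $k$. In all three cases $v_k=O(1/k)$ and $\sum_kk^{-\mu}v_k<\infty$. Also $\E\|\n^k\|^2\le Cv_k$ by (\ref{eq:n}).

Put $H_k=(\E|h_k|^2)^{1/2}$ and $r_k=\sum_{j<k}\alpha_jH_j$. By (\ref{eq:z}) and Minkowski's inequality,
\begin{equation}\label{eq:zr}
\E|z_k|^2\le(1+\theta)r_k^2+C\log k .
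\end{equation}
Since $|\nabla f_i(z)|\le C+L|z|$, inequality (\ref{eq:D}) gives
\begin{equation}\label{eq:Dsharp}
D(z)^2\le(1+\theta)gL^2|z|^2+C\big(1+|\nabla f(z)|^2\big).
\end{equation}

We insert (\ref{eq:Dsharp}) into Lemma~\ref{lem:static}. In part (a), the term $C\alpha_k|\nabla f(z)|^2$ is at most $f(z)-f^*$ for large $n$, because $|\nabla f|^2\le2L(f-f^*)$. In the square of part (b), we use $|\nabla f(z_k)|\le\|\p^k\|+C\|\y^k\|_E+L\|\n^k\|$ and absorb $C\alpha_k^2\|\y^k\|_E^2$ on the left. Writing $U_k=\E\Phi_{\alpha_k}(\y^{k+1})-f^*$ and using (\ref{eq:zr}), we obtain a constant $\kappa=(1+O(\theta))\,gL^2/2$ such that
\begin{align}
U_k&\ge-\kappa\alpha_kr_{k+1}^2-C,\label{eq:Ulow}\\
\E\|\y^k\|_E^2&\le\alpha_k^2\big(2\kappa r_k^2+C\log k+C\,\E\|\p^k\|^2\big).\label{eq:yE}
\end{align}

Changing the step-size from $\alpha_{k-1}$ to $\alpha_k$ raises the Lyapunov function at $\y^k$ by $\frac12(\alpha_k^{-1}-\alpha_{k-1}^{-1})\|\y^k\|_E^2$. Moreover,
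\[
(\alpha_k^{-1}-\alpha_{k-1}^{-1})\alpha_k^2\le\alpha_{k-1}-\alpha_k=O(\alpha_k/k).
\]
So for large $n$ the last term of (\ref{eq:yE}) is absorbed by the descent in Lemma~\ref{lem:descent}, and
\[
U_k-U_{k-1}+\alpha_kY_k\le\kappa(\alpha_{k-1}-\alpha_k)r_k^2+Cw_k ,
\]
where $Y_k=(1-2\theta)H_k^2+\frac14\E\|\Pi\p^k\|^2$ and $w_k=v_k+\alpha_k(\log k)/k$.

By (\ref{eq:Ulow}), the sequence $\tilde U_k=U_k+\kappa\alpha_kr_{k+1}^2+C$ is nonnegative. It satisfies
\[
\tilde U_k-\tilde U_{k-1}+\alpha_kY_k\le\kappa\alpha_k(r_{k+1}^2-r_k^2)+Cw_k\le2\kappa\alpha_k^2H_kr_{k+1}+Cw_k .
\]
Multiply by the nonincreasing weights $k^{-\mu}$ and sum. With $C'$ independent of $K$,
\begin{equation}\label{eq:master}
\sum_{k=n}^Kk^{-\mu}\alpha_kY_k\le C'+2\kappa\sum_{k=n}^KX_kB_k,\qquad
X_k=(k^{-\mu}\alpha_k)^{1/2}H_k,\quad B_k=(k^{-\mu}\alpha_k^3)^{1/2}r_{k+1}.
\end{equation}
The sequence $B$ is determined by $X$:
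\[
B_k=(k^{-\mu}\alpha_k^3)^{1/2}r_n+\sum_{j=n}^kT_{kj}X_j,\qquad T_{kj}=(k^{-\mu}\alpha_k^3)^{1/2}(j^\mu\alpha_j)^{1/2}.
\]
The first term is square summable. For the second we need a weighted Hardy inequality with its sharp constant \cite{hardy}, which we verify directly.

Let $\eta=\frac12$ and $\lambda=\frac14+\frac\mu2$. Then $T_{kj}=a^2k^{-1/2-\lambda}j^{-1/2+\lambda}$. Comparison with integrals gives
\[
\sum_{j=n}^kT_{kj}\,j^{-1/2}\le\frac{a^2}\lambda k^{-1/2},\qquad
\sum_{k\ge j}T_{kj}\,k^{-1/2}\le(1+\theta)\frac{a^2}\lambda j^{-1/2}
\]
for $j,k\ge n$. By Schur's test, the $\ell^2$ operator norm of $T$ is at most $(1+\theta)a^2/\lambda$. Hence $2\kappa\|T\|\le(1+O(\theta))s/\lambda$. Cases (b) and (c) both give $s<\lambda$, so $2\kappa\|T\|<1-2\theta$ for small $\theta$. In case (a), $T_{kj}$ is at most $n^{1-2\eta}$ times the kernel just considered, so the same inequality holds for large $n$.

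The left side of (\ref{eq:master}) is at least $(1-2\theta)\sum_{k=n}^KX_k^2$. It follows that $X$ and $B$ are square summable, and then that $\sum_kk^{-\mu}\alpha_k\E\|\p^k\|^2<\infty$. Lemma~\ref{lem:static}(c), the bound $D(z)\le C(1+|z|)$ and (\ref{eq:zr}) now give $\sum_kk^{-\mu}\alpha_k\E S_k<\infty$. The rates follow by considering the terms with $K/2\le k\le K$.

For consensus, Cauchy--Schwarz gives $r_k=O(k^{(1-\eta+\mu)/2})$. Since $\mu<3\eta-1$, this implies $\alpha_k^2\E|z_k|^2\to0$. By (\ref{eq:rec}),
\begin{equation}\label{eq:cons}
\|\Pi\x^{k+1}\|\le(1-\rho+\alpha_kL)\|\Pi\x^k\|+C\alpha_k(1+|z_k|)+\|\boldsymbol\nu^k\| .
\end{equation}
Hence $\E c_k^2\to0$.

Finally, let $\mu=0$. Then $\sum_kv_k<\infty$. Almost surely, $\boldsymbol\nu^k\to0$, the series $\sum_k\J\boldsymbol\nu^k$ converges, and $\sum_k\alpha_k(|h_k|^2+S_k)<\infty$. On this event $|z_k|=O(k^{(1-\eta)/2})$, so (\ref{eq:cons}) gives $c_k\to0$. For large $k$, take a block of indices that starts at $k$ and whose step-sizes sum to a number in $[1,2]$. By (\ref{eq:z}), the average moves by $o(1)$ within the block. The block also contains an index $j$ with $S_j=o(1)$. Since $\nabla f$ is Lipschitz, $\nabla f(z_k)\to0$. \hfill$\square$

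\smallskip
{\em Step 5) Proving the Lower Bounds.}
Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}. The objective $f$ is a long gentle slope, and the local objectives differ only on two stretches of it. There the bias of DGD points uphill, so the iterates cannot pass until the step-size is small. They must then finish the descent with that small step-size. Theorem~\ref{thm:sharp} is proved in Appendix~\ref{app:sharp} by extending the example of Section~\ref{sec:motiv}.

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
For small $\varepsilon$, the hypotheses of Theorems~\ref{thm:upper} and~\ref{thm:lower} hold, and the last two terms of (\ref{eq:K}) are dominated by the first two. It remains to show that the noise term is necessary. Arjevani {\em et al.} \cite{arjevani} proved the following for $\varepsilon^2\le cL\Delta$ and unrestricted dimension. Every randomized algorithm that guarantees $\E|\nabla f|\le\varepsilon$, for all $L$-smooth $f$ with initial gap $\Delta$ and all unbiased gradient oracles of variance at most $\sigma^2$, makes at least $cL\Delta\sigma^2/\varepsilon^4$ queries. Apply this with all $f_i$ equal to $f$, noting that $K$ iterations use $NK$ queries. The last statement is the case $\omega(r)=\zeta_0+2Lr$.
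\end{proof}

\section{Understanding the Role of the Network Constant $g$}\label{sec:examples}

{\em 1) The Cycle:}
Suppose that $\W$ is invariant under a transitive group of permutations of the nodes. The projector onto the eigenspace of $\lambda_2$ then has constant diagonal. Scaled to unit diagonal, it is a feasible Gram matrix in Definition~\ref{def:g}, so $g=1/\rho$. On the cycle with weights $\frac14,\frac12,\frac14$, this gives $g=\sin^{-2}(\pi/N)$. Without a global heterogeneity bound, for small $\varepsilon$,
\[
K^*(\varepsilon)\asymp\Big(\frac{\sigma^2L\Delta}N+N^2L^2\Delta^2\Big)\varepsilon^{-4}.
\]
The benefit of additional nodes ends at $N$ of order $(\sigma^2/(L\Delta))^{1/3}$, and asking for higher accuracy does not extend this range.

\smallskip
{\em 2) A Weakly Attached Node:}
Attach one pendant node to a clique of $N-1\ge3$ nodes, and let $\I-\W$ be the graph Laplacian divided by $N$. The nonzero eigenvalues of $\G$ are $N$ (once), $N/(N-1)$ and $1$. The eigenvector for $N$ equals $N-2$ at the pendant node, $0$ at its neighbor and $-1$ elsewhere. After Euclidean normalization its $\ell^1$ norm is at most $2$. Hence $g\le4+N/(N-1)\le6$, although $1/\rho=N$. A slow mode matters for our thresholds only if it is spread over many nodes.

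\smallskip
{\em 3) The Four-Node Star of \cite{zhang}:}
Here $\G$ has eigenvalue $4$ on differences between leaves, and eigenvalue $1$ on $(3,-1,-1,-1)$. If the three leaf vectors have mean $\bar u$, the objective in Definition~\ref{def:g} is at most $\frac14\big(4(3-3|\bar u|^2)+12|\bar u|^2\big)=3$. Three unit vectors with zero sum attain this value, so $g=3$. For $L=10$, the smoothness constant of that experiment, the two worst-case thresholds are $a=1/\sqrt{1200}$ and $a=1/\sqrt{600}$.

\section{Conclusion}\label{sec:conclusion}

With suitable step-sizes, DGD and ADC-DGD need no assumption on the objectives beyond smoothness and a lower bound on their average. For positive semidefinite consensus matrices and nonincreasing step-sizes at most $2/L$, the worst-case price of this generality is $gL^2\Delta^2/\varepsilon^4$ iterations, up to absolute constants and for small $\varepsilon$. This has the same order in $\varepsilon$ as the price of gradient noise. The same constant $g$ locates both transitions for the step-sizes $a/\sqrt k$. Our lower bound does not cover schedules that raise the step-size again, such as those that insert pure averaging rounds. Time-varying networks also remain open.

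\appendices

\section{Proof for Theorem~\ref{thm:lower}}\label{app:lower}

{\em The problem.}
Nesterov's theorem \cite{nesterov} says that for a positive semidefinite matrix $\G$ and vectors with $|u_i|\le1$, there is $\varsigma\in\{\pm1\}^N$ with $\varsigma^\top\G\varsigma\ge\frac2\pi\sum_{i,j}G_{ij}u_i^\top u_j$. Apply it to a maximizer in Definition~\ref{def:g}, and put $v=\Pi\varsigma/2$. Then
\[
|v_i|\le1,\qquad\sum_iv_i=0,\qquad g_v:=\langle v,\G v\rangle\ge\frac g{2\pi}.
\]
Choose $\kappa>0$, depending only on $\W$, such that
\begin{equation}\label{eq:kappa}
\frac{2\sqrt N\kappa}\rho\le\frac1{16},\qquad\frac{2\kappa}{\rho^2}\le\frac{g_v}8,\qquad\frac{64\kappa^2}{\rho^2}\le\frac18 .
\end{equation}
Set $c_\W=\min\{1/6400,\ \kappa^3g_v/400\}$, $b=\Delta/(32\varepsilon)$ and $w=Z/(100L)$. The hypotheses give $w\le b$, $4\varepsilon/L\le w/16$ and $\varepsilon^2\le L\Delta/8$.

Let $f'$ equal $-2\varepsilon$ on $(-\infty,8b]$, then increase with slope $L/2$ until it reaches $2\varepsilon$, and stay constant afterwards. Then $f(0)-f^*=\Delta/2+4\varepsilon^2/L\le\Delta$. Define $f_i=f+v_i\phi$, where
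\[
\phi'(x)=\sum_{j=1}^2\ell_j\,(w-|x-a_j|)_+,\qquad a_1=2b,\quad a_2=5b,\quad\ell_1=\kappa L,\quad\ell_2=L/2 .
\]
The two tents are supported in $[b,3b]$ and $[4b,6b]$, and each $f_i$ is $L$-smooth. By concavity, $\phi'\le Z/200\le Z/32\le\omega(b)$. So the problem has profile $\omega$.

\smallskip
{\em Calm steps.}
Call step $k$ {\em calm} if $x_{i,k}\le8b$ and $\alpha_k\phi'(x_{i,k})\le2\kappa w$ for all $i$. In a calm step, $\|\Pi\x^{k+1}\|\le(1-\rho)\|\Pi\x^k\|+2\kappa w$. So if steps $1,\dots,k$ are calm, then
\begin{equation}\label{eq:calm}
\|\Pi\x^{k+1}\|\le\frac{2\kappa w}\rho,\qquad\max_i|x_{i,k+1}-z_{k+1}|\le\frac w8,\qquad|z_{k+1}-z_k|\le\frac{4\varepsilon}L+2\kappa w\le\frac w8 .
\end{equation}
For $j=1,2$, let $n_j$ be the first $k$ with $z_{k+1}>a_j+3w/4$. Let $n_3$ be the first $k$ with $z_{k+1}>15b/2$. These indices may be infinite.

\begin{lem}\label{lem:barrier}
Let $j\in\{1,2\}$. If $n_j<\infty$ and all steps up to $n_j$ are calm, then $\alpha_{n_j}<16\varepsilon/(g_v\ell_j^2w)$.
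\end{lem}

\begin{proof}
Write $n=n_j$ and $\ell=\ell_j$. Let $m$ be the least index such that $z_k\ge a_j+w/4$ for all $m\le k\le n$. By (\ref{eq:calm}), $m\le n$ and $z_{n+1}-z_m\ge3w/8$. For $m\le k\le n$, all nodes lie in $[a_j+w/8,\,a_j+7w/8]$. There $\phi'\ge\ell w/8$, so calmness gives $\alpha_k\ell\le16\kappa$.

Put $X^k=\x^k-(a_j+w)$ and $\mathbf V=\operatorname{diag}(v)$. On these steps the iteration is affine:
\[
X^{k+1}=\W X^k+2\alpha_k\varepsilon+\alpha_k\ell\,\mathbf VX^k .
\]
Let $B_k=\langle\G v,X^k\rangle$. By (\ref{eq:calm}), $|B_k|\le2\kappa w/\rho^2$ for $k\le n+1$. Since $\W\G v=\G v-v$,
\[
z_{k+1}-z_k=2\alpha_k\varepsilon+\alpha_k\ell\langle v,X^k\rangle,\qquad
B_{k+1}-B_k=-\langle v,X^k\rangle+\alpha_k\ell\langle\G v,\mathbf VX^k\rangle .
\]
The average of $X^k$ is at most $-w/4$. Hence
\[
\langle\G v,\mathbf VX^k\rangle\le-\frac{g_vw}4+\frac{2\kappa w}{\rho^2}\le-\frac{g_vw}8 .
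\]
Eliminating $\langle v,X^k\rangle$ gives
\[
z_{k+1}-z_k\le\alpha_k\Big(2\varepsilon-\frac{\alpha_k\ell^2g_vw}8\Big)-\alpha_k\ell\,(B_{k+1}-B_k).
\]
Sum over $m\le k\le n$. The step-sizes are nonincreasing, so summation by parts bounds the total of the last terms by
\[
2\alpha_m\ell\max_{k\le n+1}|B_k|\le\frac{64\kappa^2w}{\rho^2}\le\frac w8 .
\]
Since $z_{n+1}-z_m\ge3w/8$, the bracket is positive for some $k\le n$. The claim follows from $\alpha_n\le\alpha_k$.
\end{proof}

{\em Counting the steps.}
By induction, all steps $k\le n_1$ are calm. Indeed, the nodes lie below $3b$, where $\alpha_k\phi'\le(2/L)\kappa Lw$. If $n_1$ is finite, Lemma~\ref{lem:barrier} gives
\[
\alpha_k<\frac{1600\,\varepsilon}{g_v\kappa^2LZ}\le\frac{4\kappa}L\qquad(k\ge n_1).
\]
Since $\phi'\le Lw/2$, a second induction shows that all steps $k\le n_3$ are calm. In either case, $f'=-2\varepsilon$ at all nodes and at their average for every $k\le n_3$.

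If $n_3=\infty$, we are done. Otherwise $n_2$ is finite, and Lemma~\ref{lem:barrier} gives $\alpha_k<6400\,\varepsilon/(g_vLZ)$ for $k\ge n_2$. The average first reaches $13b/2$ after step $n_2$, and it overshoots by at most $b/8$. From then until step $n_3$, all nodes lie beyond $6b$, so the average advances by exactly $2\alpha_k\varepsilon$ per step. Therefore
\[
n_3\ge\frac{7b}8\cdot\frac{g_vLZ}{12800\,\varepsilon^2}\ge c\,\frac{gL\Delta Z}{\varepsilon^3}
\]
for an absolute constant $c>0$. \hfill$\square$

\section{Proof for Theorem~\ref{thm:sharp}}\label{app:sharp}

{\em Hessians that attain $g$.}
Let $u_1,\dots,u_N\in\R^r$, with $r\le N$, attain the maximum in Definition~\ref{def:g}. As in \cite{tsirelson}, take the symmetric matrices
\[
\Gamma_m=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(m-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(r-m)},\qquad1\le m\le r .
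\]
They anticommute and square to the identity. So the matrices $H_i=\sum_mu_{i,m}\Gamma_m$ satisfy $H_iH_j+H_jH_i=2u_i^\top u_j\,I$ and $\sum_iH_i=0$. In particular, each $H_i$ has operator norm at most one. Let $\HH=\operatorname{diag}(H_1,\dots,H_N)$. Since $\G$ is symmetric, every constant stack $z$ satisfies
\begin{equation}\label{eq:cliff}
\J\HH z=0,\qquad\J\HH\G\HH z=gz,\qquad\|\G\HH z\|\ge\|\G\HH z\|_E=\sqrt g\,|z| .
\end{equation}

\smallskip
{\em Parameters.}
We choose $0<\ell'<\ell<L$ and a smooth function $\psi:[0,\infty)\to[-1,1]$. The function $\psi$ has bounded derivative, vanishes on $[0,1]$, and satisfies $\Psi(t):=\int_0^t\psi\ge0$. The remaining requirements depend on the case.
\begin{enumerate}
\item[(i)] Take $\psi\ge0$ with $\psi=1$ on $[2,\infty)$. If $\eta=\frac12$, require $a^2g\ell'^2>\frac12$. If $\eta=0$, take $\ell$ so that $a\ell$ is small in terms of $\W$.
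\item[(ii)] Take $\psi(t)\le1/t$, with $\psi=-1$ on an unbounded sequence of unit intervals. This is compatible with $\Psi\ge0$ because $\int^\infty dt/t$ diverges. Require $\frac14<a^2g\ell'^2<a^2g\ell^2<\frac12$.
\item[(iii)] Take $\psi=0$, and require $a^2g\ell'^2>s'$.
\end{enumerate}
Put $t_k=\ell\alpha_k$. Choose $n\ge3$ so that $t_n$ is sufficiently small in terms of $\W$, $\ell'/\ell$, and so that $t_k-t_{k+1}\le t_k^2$ for $k\ge n$.

\smallskip
{\em The problem.}
The variable is $(\tau,x)\in\R\times\R^{2^r}$. The coordinate $\tau$ serves as a clock that keeps $x$ at rest until step $n$. Fix $0<b<\min\{\ell,1/a\}$. Gradient descent on $b\sqrt{1+(\tau-1)^2}$ from $\tau_1=0$, with step-sizes $\alpha_k$, produces a strictly increasing sequence $\tau_k$. Let $\chi$ be smooth and supported in $(\tau_{n-2},\tau_n)$, with $\chi(\tau_{n-1})=1$. Define
\[
f_i(\tau,x)=\frac\ell2x^\top H_ix+b\sqrt{1+(\tau-1)^2}+\delta_0\,\chi(\tau)\sin x^{(1)}+\ell\delta\,\Psi(|x|),
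\]
where $x^{(1)}$ is the first coordinate of $x$. We choose $\delta_0>0$ and then $\delta>0$ small. Since $\ell<L$, each $f_i$ is then $L$-smooth. The quadratic terms cancel in $f$. So $f$ is bounded below, and it is coercive in case (i).

All nodes have clock value $\tau_k$ at step $k$. Their $x$-coordinates are zero up to step $n-1$. At step $n$ these coordinates all equal one nonzero vector, which does not depend on $\delta$. The term containing $\chi$ is inactive from then on.

In the rest of the proof, $\x^k$ and $z_k$ refer to the $x$-coordinates only, and $\e^k=\Pi\x^k$. For $k\ge n$,
\begin{equation}\label{eq:lin}
\x^{k+1}=\W\x^k-t_k\HH\x^k-t_k\q^k,\qquad q_i^k=\delta\,\psi(|x_{i,k}|)\frac{x_{i,k}}{|x_{i,k}|}.
\end{equation}

\smallskip
{\em Growth of the average.}
Define
\[
\hat z_k=z_k-t_k\J\HH\G\e^k,\qquad\Lambda_k=\prod_{j=n}^{k-1}(1+g\ell'^2\alpha_j^2).
\]
We show by induction that, for small $\delta$ and all $k\ge n$,
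\begin{equation}\label{eq:ind}
\|\e^k\|\le\frac8\rho\,t_k|z_k|,\qquad|\hat z_k|\ge\frac12\Lambda_k|z_n| .
\end{equation}
Both bounds hold at $k=n$. Assume them up to $k$, and take $\delta\le|z_n|/4$. Then $\hat z_k=z_k+O(t_k^2|z_k|)$ and $\|\q^k\|\le\delta\le|z_k|$. Here the implied constants depend only on $\W$. From (\ref{eq:cliff}) and (\ref{eq:lin}),
\begin{equation}\label{eq:move}
|z_{k+1}-z_k|\le t_k(\|\e^k\|+\delta)=O(t_k|z_k|),\qquad
\|\e^{k+1}\|\le(1-\rho+t_k)\|\e^k\|+2t_k|z_k| .
\end{equation}
The last expression is at most $(1-\rho/2)(8/\rho)t_k|z_k|$. This gives the first bound of (\ref{eq:ind}) at $k+1$.

For the second bound, (\ref{eq:lin}) gives
\[
z_{k+1}=z_k-t_k\J\HH\e^k-t_k\J\q^k,\qquad
\G\e^{k+1}=\G\e^k-\e^k-t_k\G\HH\x^k-t_k\G\q^k .
\]
The terms $t_k\J\HH\e^k$ cancel in $\hat z_{k+1}$. Using (\ref{eq:cliff}) and $t_k-t_{k+1}\le t_k^2$, we obtain
\begin{equation}\label{eq:zhat}
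\hat z_{k+1}=(1+gt_k^2)\hat z_k-t_k\J\q^k+O\big(t_k^3|z_k|+t_k^2\delta\big).
\end{equation}
Take the component along $\hat z_k$. The slack between $\ell'$ and $\ell$ absorbs the cubic error, so
\begin{equation}\label{eq:grow}
|\hat z_{k+1}|\ge(1+g\ell'^2\alpha_k^2)|\hat z_k|-C\delta\beta_k ,
\end{equation}
with $C$ independent of $k$ and $\delta$. We may take $\beta_k=\alpha_k$ in case (i). In case (iii), $\q^k=0$ and we may take $\beta_k=0$. In case (ii), every node satisfies $|x_{i,k}-\hat z_k|\le|\hat z_k|/2$. So $x_{i,k}^\top\hat z_k>0$, and the component of $q_i^k$ along $\hat z_k$ is at most $2\delta/|\hat z_k|$. We may then take $\beta_k=\alpha_k/\Lambda_k+\alpha_k^2$.

If $\eta=\frac12$, then $\Lambda_k\asymp k^{a^2g\ell'^2}$. If $\eta<\frac12$, then $\Lambda_k$ grows faster than every power of $k$. By the choice of parameters, $\sum_k\beta_k/\Lambda_{k+1}<\infty$ in all cases. Divide (\ref{eq:grow}) by $\Lambda_{k+1}$ and sum. For small $\delta$, this proves the second bound of (\ref{eq:ind}) at $k+1$. In particular, $|z_k|\to\infty$.

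\smallskip
{\em Size of the disagreement.}
Let $\mathbf r^k=\e^k+t_k\G\HH z_k$. By (\ref{eq:lin}) and (\ref{eq:move}),
\[
\|\mathbf r^{k+1}\|\le(1-\rho)\|\mathbf r^k\|+O\big(t_k^2|z_k|+t_k\delta\big).
\]
The quantity $t_k|z_k|$ changes by a factor $1+O(t_n)$ per step, and $|z_k|\to\infty$. Hence $\limsup_k\|\mathbf r^k\|/(t_k|z_k|)=O(t_n)$. By (\ref{eq:cliff}) and $g\ge1$, we get $\|\e^k\|\ge t_k|z_k|/2$ for large $k$. So $c_k$ is eventually at least a positive multiple of $\alpha_k\Lambda_k$. This proves (iii). It also proves (i), where $f$ is coercive and $\alpha_k\Lambda_k\to\infty$.

In case (ii), (\ref{eq:zhat}) gives
\[
|\hat z_{k+1}|\le\Big(1+\frac{a^2g\ell^2+o(1)}k\Big)|\hat z_k|+O(k^{-1/2}).
\]
Since $a^2g\ell^2<\frac12$, we have $|z_k|=O(\sqrt k)$. By (\ref{eq:ind}) and (\ref{eq:move}), the increments of $z_k$ tend to zero. As $|z_k|\to\infty$, the sequence $|z_k|$ visits all but finitely many of the unit intervals on which $\psi=-1$. At those iterates $|\nabla f|\ge\ell\delta$, which proves (ii). \hfill$\square$

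\end{document}
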